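\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Area}{\operatorname{Area}}

\title{Drift Counteraction with Two Reaction Wheels:\\ The Maximum Time-Before-Exit in the High-Precision Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Nomenclature}
\begin{tabular}{@{}l @{\quad=\quad} l@{}}
$\A$, $V$ & body accelerations and body rates that the wheels can produce\\
$d$ & scaled drift rate\\
$e$, $\Pi$ & unactuated direction and the plane orthogonal to it\\
$H$ & total angular momentum, resolved in the inertial frame\\
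$J$ & locked inertia matrix\\
$K$, $K_z$ & shape of the pointing window, and its slice at height $z$\\
$\N$, $U$ & admissible wheel speeds and scaled wheel accelerations\\
$n$ & unit normal to the two spin axes\\
$r$, $\omega$ & rotation vector and body angular velocity\\
$T_\varepsilon$ & maximum time-before-exit\\
$W$ & matrix of spin axes, each multiplied by its wheel inertia\\
$\Gamma^\pm$ & counteraction capacities\\
$\varepsilon$ & size of the pointing window\\
$\nu$, $\nu_0$, $\nu_c$ & actual, trim and critical wheel speed vectors
\end{tabular}

\section{Introduction}\label{sec:1}

A spacecraft with only two working reaction wheels (RWs) cannot store angular momentum along the normal to their spin axes. Such momentum turns the bus and tends to carry the attitude out of its pointing window. Drift counteraction optimal control (DCOC) seeks the control that delays this event the longest, that is, the control that maximizes the \emph{time-before-exit}.

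Existing DCOC solutions of this problem are numerical. Zidek, Kolmanovsky and Bemporad \cite{zidek} work with linearized dynamics. Tang, Li, Zidek and Kolmanovsky \cite{tang} keep the nonlinear dynamics and solve an exponentially weighted nonlinear program. Their guarantee concerns global minimizers. It extends to local minimizers under a geometric assumption that is not verified for the spacecraft. Three questions therefore remain. What is the globally optimal time for the nonlinear model? When is exit actually inevitable? And when the window is small, can the nonlinear spacecraft do better than its linearization predicts?

The literature on underactuated spacecraft gives qualitative information. Two wheels do not provide controllability of the full state \cite{crouch}, although reorientation is possible with zero momentum \cite{krishnan} and has also been studied with nonzero momentum \cite{boyer}. Solar radiation pressure (SRP) can restore linear controllability \cite{petersenSRP}. Closest to the present work, Petersen, Leve and Kolmanovsky \cite{petersenSwitch} use periodic motions to keep a two-wheel spacecraft near an attitude at which it cannot rest; see also \cite{morin}. These works construct controls. They do not determine the best performance possible for a given window and given actuator limits.

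This paper answers the three questions in the high-precision limit, for the continuous-time model underlying \cite{tang}. The inertia and the two independent spin axes are arbitrary, and the window, speed limits and acceleration limits are general convex sets. The window has size $\varepsilon\to0$. The stopping angle of the bus, the momentum normal to the wheels and the external torque are scaled in proportion to $\varepsilon$, and the initial body rate must be one that can be stopped inside the window. The results are as follows.
\begin{enumerate}
\item The global optimum converges to the optimum of a DCOC problem with a single state, except possibly for countably many dilations of a given window shape (Theorem~\ref{thm:limit}).
\item Without external torque there are two sharp momentum thresholds. Strictly between them, pointing can be held forever for all small $\varepsilon$. Strictly outside them, the optimal time converges to an explicit integral (Theorem~\ref{thm:threshold}).
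\item One explicit vector of wheel speeds, $\nu_c$, governs whether the nonlinearity matters. If $\nu_c$ is not interior to the admissible speed set, the linear and nonlinear models have the same limit problem. If it is interior, the window is smooth and wheel acceleration is unrestricted, the nonlinear model has strictly more authority against drift (Theorem~\ref{thm:critical}).
\item With unrestricted wheel acceleration, that authority is given by a Cheeger problem, an optimal ratio of area to perimeter, on a slice of the window. Stored wheel momentum adds a weight to this problem. For polyhedral data it is exactly a small second-order cone program. The limit problem is then convex, although the original dynamics are nonlinear (Theorem~\ref{thm:cheeger}).
\end{enumerate}

Several ingredients are classical. The net rotation produced by coning is the area effect of \cite{goodman,bortz}. Replacing a fast controlled subsystem by its long-run averages follows \cite{gaitsgory}; we give a direct proof that handles the state constraints. Planar, anisotropic and weighted Cheeger problems are studied in \cite{klr,kn,ilr}, and the concavity of area divided by perimeter under planar Minkowski addition appears in \cite{fgm}. To our knowledge, the resulting law for the time-before-exit, the critical wheel speed, and the convexity in the presence of stored momentum are new.

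Section~\ref{sec:2} formulates the problem and its limit. Section~\ref{sec:3} contains the proofs. Section~\ref{sec:4} gives closed-form solutions and revisits an example of \cite{tang}. Section~\ref{sec:5} concludes.

\section{A Scalar Limit Problem for Two-Wheel Drift Counteraction}\label{sec:2}

Take the initial body frame as the inertial frame. Let $R$ be the rotation from body to inertial coordinates, and let $r$ be its rotation vector. The dynamics are
\begin{equation}\label{eq:model}
\dot R=R\,\omega^\times,\qquad
J\dot\omega=\varepsilon\tau(r)-\omega\times(J\omega+W\nu)-Wu,\qquad \dot\nu=u.
\end{equation}
Here $\omega^\times$ is the cross-product matrix, $J$ is symmetric positive definite, and $W\in\R^{3\times2}$ has rank two. The Lipschitz function $\tau$ describes an external torque such as SRP. Fix a unit vector $n$ with $n^\top W=0$. The total momentum $H=R(J\omega+W\nu)$ satisfies $\dot H=\varepsilon R\tau(r)$.

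\begin{assumption}\label{as:scale}
The constraints are $r\in X_\varepsilon$, $\nu\in\N$ and $u\in\varepsilon^{-1}U$, where
\[
(1-C\varepsilon)\,\varepsilon K\subset X_\varepsilon\subset(1+C\varepsilon)\,\varepsilon K .
\]
The sets $K\subset\R^3$ and $\N\subset\R^2$ are compact and convex, $U\subset\R^2$ is closed and convex, $0\in\intr K$ and $0\in\intr U$. Initially $r=0$ and
\[
H(0)=H_0+\varepsilon|Jn|\,d_0\,n,\qquad H_0=W\nu_0,\qquad \nu_0\in\intr\N .
\]
The data $C,K,\N,U,d_0,\nu_0$ and $\nu(0)\in\N$ do not depend on $\varepsilon$.
\end{assumption}

The choice $U=\R^2$ is allowed and means that wheel acceleration is unrestricted. Boxes of small Euler angles are covered, since increments of these angles agree with $r$ up to $O(\varepsilon^2)$. The factor $\varepsilon^{-1}$ keeps the stopping angle of the bus proportional to the window. After a change of time unit, the same family has fixed acceleration limits, wheel speeds of order $\varepsilon^{1/2}$ and an external torque of order $\varepsilon^2$.

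\begin{definition}
The maximum time-before-exit $T_\varepsilon\in[0,\infty]$ is the supremum of the times $T$ for which some bounded measurable control satisfies all constraints on $[0,T]$.
\end{definition}

We now separate the actuated directions from the unactuated one. Put
\[
e=\frac{Jn}{|Jn|},\qquad \Pi=e^\perp,\qquad [y,v]=e\cdot(y\times v),
\]
and orient $\Pi$ by the area form $[\cdot,\cdot]$. The matrix $M=J^{-1}W$ maps $\R^2$ isomorphically onto $\Pi$. Define
\[
r=\varepsilon x,\qquad x=y+ze\ \ (y\in\Pi),\qquad v=M(\nu_0-\nu),\qquad V=M(\nu_0-\N),\qquad \A=-MU.
\]
Both $V$ and $\A$ contain a neighborhood of $0$ in $\Pi$. With $g=(n\times H_0)/|Jn|$, set
\begin{equation}\label{eq:critical}
\beta=g\cdot e,\qquad v_c=g\times e,\qquad \nu_c=\nu_0-M^{-1}v_c ,
\end{equation}
so that $g\cdot x=\beta z+[v_c,y]$. We call $\nu_c$ the \emph{critical wheel speed}. Finally, let $d(t)=d_0+\sigma t$, where $\sigma=n\cdot\tau(0)/|Jn|$.

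Suppose that $x\in2K$, $\nu\in\N$ and $t$ is bounded. Then
\[
J\omega+W\nu=R^\top H=H(0)+\varepsilon t\,\tau(0)+\varepsilon H_0\times x+O(\varepsilon^2).
\]
This gives $\omega=v+O(\varepsilon)$. Its inner product with $n$ gives $e\cdot\omega=\varepsilon(d(t)+g\cdot x)+O(\varepsilon^2)$. Substituting into the kinematic equation $\dot r=\omega+\frac12r\times\omega+O(|r|^2|\omega|)$ of \cite{bortz}, we obtain
\begin{equation}\label{eq:normal}
\varepsilon\dot y=v+O(\varepsilon),\qquad \varepsilon\dot v\in\A,\qquad v\in V,\qquad
\dot z=d(t)+\beta z+\ell(y,v)+O(\varepsilon),
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell(y,v)=\tfrac12[y,v]+[v_c,y].
\end{equation}
The two conditions on $v$ are exactly the wheel constraints. The remainders are uniform over all controls. If $\tau\equiv0$, then $H$ is constant and they are also uniform over $t\ge0$.

The pair $(y,v)$ evolves in the fast time $s=t/\varepsilon$, and $z$ responds to the average of $\ell$.

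\begin{definition}
A \emph{motion} in a set $S\subset\Pi$ is a curve $y(s)\in S$ with Lipschitz derivative such that $y'\in V$ and $y''\in\A$ almost everywhere. A \emph{loop} is a periodic motion, possibly constant. The \emph{mean} of a motion is the time average of $\ell(y,y')$. For nonempty compact convex $S$, the \emph{capacities} $\Gamma^+(S)$ and $\Gamma^-(S)$ are the supremum and the infimum of the means of loops in $S$.
\end{definition}

Let $[z_-,z_+]$ be the range of $e\cdot x$ on $K$, and put
\[
K_z=\{y\in\Pi:y+ze\in K\},\qquad G^\pm(z)=\beta z+\Gamma^\pm(K_z).
\]
The \emph{limit problem} is the DCOC problem for the scalar inclusion
\begin{equation}\label{eq:limit}
d(t)+G^-(z)\le\dot z\le d(t)+G^+(z),\qquad z(0)=0.
\end{equation}
Let $\overline T$ be the supremum of the durations of its solutions in $[z_-,z_+]$. Let $\underline T$ be the same supremum for solutions that stay in $(z_-,z_+)$.

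We exclude initial rates that force an immediate exit.

\begin{assumption}\label{as:stop}
Some motion in the planar interior of $K_0$ leads from position $0$ with velocity $M(\nu_0-\nu(0))$ to rest at $0$.
\end{assumption}

This holds if $\nu(0)=\nu_0$. It also holds if $U=\R^2$, since one can brake quickly and return slowly.

\begin{remark}\label{rem:lin}
Linearizing \eqref{eq:model} at $r=0$, $\omega=0$, $\nu=\nu_0$, $\varepsilon=0$ gives
\[
\dot r=\omega,\qquad J\dot\omega=\varepsilon\tau(0)+H_0\times\omega-Wu,\qquad\dot\nu=u.
\]
The computation above then yields \eqref{eq:normal} without the term $\frac12[y,v]$ in $\ell$. The capacities become
\[
\Gamma^+_{\rm lin}(S)=\max_{y\in S}\,[v_c,y],\qquad \Gamma^-_{\rm lin}(S)=\min_{y\in S}\,[v_c,y].
\]
Theorems~\ref{thm:limit} and \ref{thm:threshold}, with the same proofs and these capacities, apply to the optimal time $T^{\rm lin}_\varepsilon$ of the linear model.
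\end{remark}

\section{Theoretical Results}\label{sec:3}

Lemmas~\ref{lem:close}--\ref{lem:block} connect loops with spacecraft trajectories and lead to Theorems~\ref{thm:limit} and \ref{thm:threshold}. Theorems~\ref{thm:critical} and \ref{thm:cheeger} then evaluate the capacities. The sets $S,S'$ below are nonempty, compact and convex, and lie in a fixed large disc of $\Pi$. The function $\ell$ is bounded and Lipschitz on the product of this disc with $V$.

\begin{lemma}\label{lem:close}
Let $L$ be sufficiently large and $\delta=L^{-1/2}$. For every motion $y$ in $S$ on $[0,L]$ and every $c\in S$, there is a motion $\tilde y$ on $[0,L]$ that starts and ends at rest at $c$ and satisfies
\[
\tilde y\in c+(1-\delta)(S-c),\qquad \tilde y'\in(1-\delta)V,\qquad \tilde y''\in(1-\delta)\A .
\]
The means of $y$ and $\tilde y$ differ by $O(\delta)$, uniformly in $S$, $y$ and $c$. In particular, the mean of $y$ is within $O(\delta)$ of $[\Gamma^-(S),\Gamma^+(S)]$.
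\end{lemma}

\begin{proof}
Choose a smooth $\chi:[0,L]\to[0,1]$ that vanishes near both endpoints, equals $1$ on $[\sqrt L,L-\sqrt L]$, and has $\chi',\chi''=O(\delta)$. Put $\tilde y=c+(1-C_1\delta)\chi\,(y-c)$ with $C_1\ge1$. Then
\[
\tilde y'=(1-C_1\delta)\chi y'+O(\delta),\qquad \tilde y''=(1-C_1\delta)\chi y''+O(\delta),
\]
and the remainders are bounded independently of $C_1$ when $C_1\delta\le1$. The convex sets $V$ and $\A$ contain a disc about $0$, so a large fixed $C_1$ gives the three inclusions. Outside a fraction $2\delta$ of the interval, $(\tilde y,\tilde y')$ is within $O(\delta)$ of $(y,y')$. This bounds the change of the mean. The last assertion holds because $\tilde y$ extends periodically to a loop in $S$.
\end{proof}

\begin{lemma}\label{lem:cont}
If $S$ lies in the $\eta$-neighborhood of $S'$, where $0<\eta\le1$, then
\[
\Gamma^+(S)\le\Gamma^+(S')+O(\sqrt\eta),\qquad \Gamma^-(S)\ge\Gamma^-(S')-O(\sqrt\eta).
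\]
The slices $K_z$ (in the Hausdorff metric) and the functions $G^\pm$ are continuous on $[z_-,z_+]$, and $G^\pm$ are locally Lipschitz on $(z_-,z_+)$.
\end{lemma}

\begin{proof}
A contraction $y\mapsto(1-\alpha)y+\alpha c$, with $\alpha\in[0,1]$, sends loops to loops and changes their means by $O(\alpha)$.

If $S'$ contains a disc with center $c$ and radius $\sqrt\eta$, then $S-c\subset(1+\sqrt\eta)(S'-c)$, and a contraction proves both inequalities. Otherwise $S$ lies in a strip of width $5\sqrt\eta$, because the minimal width of a planar convex set is at most three times its inradius (Blaschke's theorem \cite{yaglom}). Choose oriented orthonormal coordinates in which the strip is $|y_2-b|\le\frac52\sqrt\eta$. Along a loop in $S$, the average of $\frac12[y,y']$ equals that of $-(y_2-b)y_1'$, which is $O(\sqrt\eta)$. The average of $y$ is within $\eta$ of a point of $S'$. The constant loop at that point proves both inequalities.

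The slices are upper semicontinuous because $K$ is compact. If $z'\ne z$ lies between $z$ and $z_\pm$, convexity gives
\[
K_{z'}\supset(1-\alpha)K_z+\alpha K_{z_\pm},\qquad \alpha=|z'-z|/|z_\pm-z|.
\]
Hence the slices are continuous, and so are $G^\pm$. The same inclusion and a contraction give $\Gamma^+(K_{z'})\ge\Gamma^+(K_z)-O(\alpha)$ and $\Gamma^-(K_{z'})\le\Gamma^-(K_z)+O(\alpha)$. Exchanging $z$ and $z'$ proves the local Lipschitz property.
\end{proof}

From now on, time is divided into blocks with
\[
h=\varepsilon^{1/2},\qquad L=h/\varepsilon,\qquad \delta=L^{-1/2}=\varepsilon^{1/4}.
\]
A block has length $h$ in physical time and $L$ in fast time. Join $0$ by segments to a highest and a lowest point of $K$, and write the resulting path as $c(z)+ze$ with $c(z)\in K_z$. The function $c$ is Lipschitz, $c(0)=0$, and the path lies in $\intr K$ for $z_-<z<z_+$.

\begin{lemma}\label{lem:block}
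Fix a compact interval $Z\subset(z_-,z_+)$ and a bounded range of times. There is $C_*$ such that the following holds for small $\varepsilon$. Suppose that at time $t$ we have $z(t)\in Z$ and
\begin{equation}\label{eq:rest}
v=0,\qquad |y-c(z)|\le C_*h.
\end{equation}
For every $m\in[G^-(z(t)),G^+(z(t))]$, some control satisfies all constraints on $[t,t+h]$, restores \eqref{eq:rest} at time $t+h$, and gives
\begin{equation}\label{eq:step}
z(t+h)-z(t)=h\,\big(d(t)+m+O(\delta)\big).
\end{equation}
If $\tau\equiv0$, this holds uniformly for all $t\ge0$.
\end{lemma}

\begin{proof}
Write $\zeta=z(t)$. Take two loops in $K_\zeta$ whose means are within $\delta$ of $\Gamma^-(K_\zeta)$ and $\Gamma^+(K_\zeta)$. The mean of a loop over $[s,s+L]$ is continuous in $s$, and its average over one period is the mean of the loop. So each loop has a segment of duration $L$ with the same mean as the whole loop. Convex combinations of the two segments are motions in $K_\zeta$, and their means vary continuously. One of them therefore has mean within $\delta$ of $m-\beta\zeta$.

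Apply Lemma~\ref{lem:close} to this motion with $c=c(\zeta)$. The points $\tilde y+\zeta e$ stay at distance at least $k\delta$ from the complement of $K$, where $k>0$ depends only on $Z$. Add $(y(t)-c(\zeta))\chi_0(s/L)$ to $\tilde y$, where $\chi_0$ is a fixed smooth function that goes from $1$ to $0$ on $[0,1]$ and has zero derivative at both ends. This changes position, velocity and acceleration by $O(C_*h)=o(\delta)$. The result is thus a motion from rest at $y(t)$ to rest at $c(\zeta)$, with mean $m-\beta\zeta+O(\delta)$.

Choose $u$ so that $v$ equals the velocity of this planned motion. The wheel constraints then hold exactly. By \eqref{eq:normal}, as long as $x\in2K$, the actual $y$ differs from the planned one by $O(\varepsilon L)=O(h)$, and $z-\zeta=O(h)$. Since $h=o(\delta)$, the point $x$ stays at distance at least $k\delta/2$ from the complement of $K$ throughout the block. Hence $r\in X_\varepsilon$. The constants in the two $O(h)$ estimates do not depend on $C_*$, so a large $C_*$ gives \eqref{eq:rest} at time $t+h$. Integrating the last equation of \eqref{eq:normal} gives \eqref{eq:step}.
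\end{proof}

We can now identify the global optimum. The upper bound below applies to all controls, however fast they oscillate.

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{as:scale} and \ref{as:stop},
\[
\underline T\le\liminf_{\varepsilon\to0}T_\varepsilon\le\limsup_{\varepsilon\to0}T_\varepsilon\le\overline T .
\]
Moreover, $\underline T=\overline T$ for all but countably many of the shapes $\lambda K$, $\lambda>0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $0<T<\limsup T_\varepsilon$, and take admissible trajectories on $[0,T]$ along a sequence $\varepsilon\to0$. By \eqref{eq:normal}, their heights $z_\varepsilon$ are uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz function $z:[0,T]\to[z_-,z_+]$.

On a block $[t,t+h]$, the curve
\[
\hat y(s)=y_\varepsilon(t)+\int_0^s v_\varepsilon(t+\varepsilon s')\,ds',\qquad 0\le s\le L,
\]
is a motion, and it is within $O(h)$ of $y_\varepsilon(t+\varepsilon s)$. The points $\hat y+z(t)e$ are within $o(1)$ of $K$. By uniform continuity of the slices, $\hat y$ is within $o(1)$ of $K_{z(t)}$, uniformly over blocks. Lemmas~\ref{lem:close} and \ref{lem:cont} show that the block average of $\ell(y_\varepsilon,v_\varepsilon)$ is within $o(1)$ of $[\Gamma^-(K_{z(t)}),\Gamma^+(K_{z(t)})]$. Summing over blocks and passing to the limit gives, for $t_1<t_2$,
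\[
\int_{t_1}^{t_2}\big(d+G^-(z)\big)\,dt\le z(t_2)-z(t_1)\le\int_{t_1}^{t_2}\big(d+G^+(z)\big)\,dt.
\]
Thus $z$ solves \eqref{eq:limit}, and $T\le\overline T$.

\emph{Lower bound.} Let $\bar z$ solve \eqref{eq:limit} on $[0,T]$ with values in $(z_-,z_+)$. Choose $Z$ to contain its range in its interior. First execute the motion of Assumption~\ref{as:stop}. For small $\varepsilon$ this is admissible, and it ends at a time $t_0=O(\varepsilon)$ with $v=0$ and $x=O(\varepsilon)$. So \eqref{eq:rest} holds at $t_0$.

Put $t_j=t_0+jh$ and $\Delta_j=|z(t_j)-\bar z(t_j)|$. Since $G^\pm$ are Lipschitz on $Z$,
\[
\bar z(t_{j+1})-\bar z(t_j)=h\,\big(d(t_j)+\bar m_j+O(h)\big)
\]
for some $\bar m_j\in[G^-(\bar z(t_j)),G^+(\bar z(t_j))]$. Apply Lemma~\ref{lem:block} with the available value $m$ nearest to $\bar m_j$. Then $|m-\bar m_j|=O(\Delta_j)$, and
\[
\Delta_{j+1}\le(1+C_2h)\Delta_j+C_2h\delta
\]
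for a constant $C_2$. By induction, $\Delta_j=O(\delta)$ and $z(t_j)\in Z$ for all $t_j\le T$. Hence $T_\varepsilon\ge T-h$.

\emph{Dilations.} If $\lambda<\lambda'$, then $\lambda K\subset\intr(\lambda'K)$, so $\overline T(\lambda K)\le\underline T(\lambda'K)$. The open intervals $(\underline T(\lambda K),\overline T(\lambda K))$ are therefore disjoint, and only countably many are nonempty.
\end{proof}

Without external torque we can also decide whether exit occurs at all. Define
\begin{equation}\label{eq:thresholds}
d_+=-\min_{0\le z\le z_+}G^-(z),\qquad d_-=-\max_{z_-\le z\le0}G^+(z).
\end{equation}
Small, slow circles about $0$, traversed in either direction, show that $d_-<0<d_+$.

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{as:scale} and \ref{as:stop} hold with $\tau\equiv0$. If $d_-<d_0<d_+$, then for every sufficiently small $\varepsilon$ the constraints can be satisfied forever. On the other hand,
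\[
\lim_{\varepsilon\to0}T_\varepsilon=\int_0^{z_+}\frac{dz}{d_0+G^-(z)}\quad\text{if }d_0>d_+,\qquad
\lim_{\varepsilon\to0}T_\varepsilon=\int_{z_-}^0\frac{dz}{|d_0+G^+(z)|}\quad\text{if }d_0<d_-,
\]
and these limits are finite.
\end{theorem}

\begin{proof}
If $d_0>d_+$, then $d_0+G^-$ has a positive minimum on $[0,z_+]$. Every solution of \eqref{eq:limit} is increasing and lasts no longer than the first integral. The solution of $\dot z=d_0+G^-(z)$ stays below $z_+$ until exactly that time. So $\underline T=\overline T$, and Theorem~\ref{thm:limit} applies. The case $d_0<d_-$ is symmetric.

Let $d_-<d_0<d_+$. By continuity there are $z_-<z_1<0<z_2<z_+$ and $0<\eta<\min(|z_1|,z_2)$ such that
\[
d_0+G^+\ge\eta\ \text{ on }[z_1,z_1+\eta],\qquad d_0+G^-\le-\eta\ \text{ on }[z_2-\eta,z_2].
\]
After the initial stopping motion, apply Lemma~\ref{lem:block} repeatedly with $Z=[z_1,z_2]$. Choose $m=G^-(z)$ when $z\ge0$ and $m=G^+(z)$ otherwise. Every increment \eqref{eq:step} is $O(h)$. For small $\varepsilon$ it is positive on $[z_1,z_1+\eta]$ and negative on $[z_2-\eta,z_2]$. Each block therefore ends in $Z$, and the construction continues forever.
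\end{proof}

It remains to compute the capacities. Let $\gamma(v)=\min\{\lambda\ge0:v\in\lambda V\}$, which is the least time needed for the displacement $v$. For a closed curve in $\Pi$, let $\Area=\frac12\oint[y,dy]$ be its signed area. Green's theorem gives, for each $\xi\in\Pi$,
\begin{equation}\label{eq:green}
\oint[v_c,y]\;\xi\cdot dy=-(\xi\cdot v_c)\Area .
\end{equation}
For a convex polygon $E$ with area $|E|$ and counterclockwise boundary, define
\begin{equation}\label{eq:ratio}
\rho(E)=\frac{|E|+\oint_{\partial E}[v_c,y]\,\gamma(dy)}{\oint_{\partial E}\gamma(dy)},
\end{equation}
and for a single point put $\rho(\{y\})=[v_c,y]$. This is the average of $\ell$ when $\partial E$ is traversed at full speed. We also use the functional
\[
\Phi_\lambda=\Area-\oint w_\lambda(y)\,\gamma(dy),\qquad w_\lambda(y)=\lambda-[v_c,y],
\]
on closed curves. For $E$ other than a point, $\Phi_\lambda(\partial E)$ has the sign of $\rho(E)-\lambda$.

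When $U=\R^2$, we have
\begin{equation}\label{eq:free}
\Gamma^+(S)\ge\rho(E)\quad\text{for }E\subset S,\qquad\qquad \Gamma^-(S)=-\Gamma^+(-S).
\end{equation}
For the first relation, mollify the periodic traversal of $\partial E$. Convexity preserves the position and velocity constraints, and the mean converges. For the second, the map $y(s)\mapsto-y(-s)$ preserves the velocity constraint and reverses the sign of $\ell$.

\begin{theorem}\label{thm:critical}
Let Assumptions~\ref{as:scale} and \ref{as:stop} hold, and let $\nu_c$ be given by \eqref{eq:critical}.
\begin{enumerate}
\item[(a)] If $\nu_c\notin\intr\N$, then $\Gamma^\pm=\Gamma^\pm_{\rm lin}$ for every $U$. The linear and nonlinear limit problems coincide for every window. In particular, $T_\varepsilon$ and $T^{\rm lin}_\varepsilon$ have the same limit whenever $\underline T=\overline T$.
\item[(b)] If $\nu_c\in\intr\N$, $U=\R^2$ and $\partial K$ is of class $C^1$, then
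\[
\Gamma^-(K_z)<\Gamma^-_{\rm lin}(K_z),\qquad \Gamma^+(K_z)>\Gamma^+_{\rm lin}(K_z)\qquad(z_-<z<z_+).
\]
If also $\tau\equiv0$ and $d_0\notin[d_-,d_+]$, then $\lim T_\varepsilon>\lim T_\varepsilon^{\rm lin}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition $\nu_c\in\intr\N$ is equivalent to $\gamma(v_c)<1$.

(a) Since $\gamma(v_c)\ge1$, there is $\xi$ with $\xi\cdot v_c=1$ and $\xi\cdot v\le1$ for all $v\in V$. By \eqref{eq:green}, every loop satisfies
\[
\oint\ell(y,y')\,ds=\oint[v_c,y]\,(1-\xi\cdot y')\,ds .
\]
The factor $1-\xi\cdot y'$ is nonnegative and has time average $1$. The mean of the loop is thus a weighted average of values of $[v_c,y]$ on $S$. Constant loops attain both extremes.

(b) Let $S=K_z$ with $z_-<z<z_+$. It has nonempty interior and a unique supporting line at each boundary point. By \eqref{eq:free} it suffices to treat $\Gamma^+$ for all sets with these two properties. If $v_c=0$, any polygon of positive area has $\rho>0$, as required.

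Otherwise, let $y_*$ maximize $[v_c,y]$ on $S$, and put $\lambda=[v_c,y_*]$. In the half-plane $w_\lambda\ge0$, take a rectangle of width $1$ that has a side of length $b$ on the line $w_\lambda=0$. The opposite side has $w_\lambda=|v_c|$ and is traversed in the direction of $v_c$. Therefore
\[
\Phi_\lambda=b\,(1-\gamma(v_c))-O(1),
\]
which is positive for large $b$. It remains positive after a small translation into the open half-plane. Since the supporting line at $y_*$ is unique, shrinking this rectangle sufficiently toward $y_*$ places it in $S$. As $w_\lambda(y_*)=0$, shrinking multiplies $\Phi_\lambda$ by the square of the ratio. The resulting rectangle has $\rho>\lambda$, so $\Gamma^+(S)>\lambda$.

The last assertion follows by comparing the integrals of Theorem~\ref{thm:threshold} for the two models.
\end{proof}

Suppose now that $\nu_c\in\intr\N$. Let $v_1,\dots,v_k$ be distinct points of $\partial V$ in counterclockwise order, whose convex hull contains $v_c$ in its interior. Start at $y_0$ and move with velocity $v_i$ for a time $t_i\ge0$, for $i=1,\dots,k$. If $\sum t_iv_i=0$, the path bounds a convex polygon $E$, possibly degenerate. Every convex polygon whose edge directions occur in the list arises in this way. Put
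\[
P(t)=\sum_it_i,\qquad Q(t)=\frac12\sum_{i<j}t_it_j\,[v_i-v_c,\,v_j-v_c].
\]
Using $\sum t_iv_i=0$, one finds
\[
|E|=\frac12\sum_{i<j}t_it_j[v_i,v_j],\qquad \oint y\,ds=P(t)\,y_0+\frac12\sum_{i<j}t_it_j(v_i-v_j).
\]
Consequently
\begin{equation}\label{eq:QP}
\rho(E)=[v_c,y_0]+\frac{Q(t)}{P(t)},
\end{equation}
where the quotient is extended continuously by $0$ at $t=0$.

\begin{lemma}\label{lem:concave}
On the cone $\{t\ge0:\sum t_iv_i=0\}$, the function $Q/P$ equals a linear function minus the quotient of a positive semidefinite quadratic form by $P$. In particular, it is concave.
\end{lemma}

\begin{proof}
Put $q_i=v_i-v_c$ and $\mathcal L=\{t:\sum t_iq_i=0\}$. The $q_i$ are in counterclockwise order about $0$ and span the plane positively. So $\mathcal L$ contains a vector $t^\circ$ with positive entries, and its nonnegative vectors span it. For nonnegative $t\in\mathcal L$, the number $Q(t)$ is the area of the convex polygon with edges $t_iq_i$. The associated symmetric bilinear form $Q(t,t')$ is the mixed area. Minkowski's inequality \cite{schneider} states that
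\begin{equation}\label{eq:mink}
Q(t,t')^2\ge Q(t)\,Q(t')\qquad\text{for nonnegative }t,t'\in\mathcal L .
\end{equation}

Consider the polygon $B=\{y:[y,q_i]\le1\text{ for all }i\}$. Each line $[y,q_i]=1$ touches $B$, because $q_i$ lies on the boundary of the convex hull of $q_1,\dots,q_k$. Write the edges of $B$ as $b_iq_i$ with $b_i\ge0$. The formula for mixed area in terms of support numbers gives $Q(t,b)=P(t)/2$ on $\mathcal L$, and $Q(b)=|B|>0$.

Let $t\in\mathcal L$ satisfy $P(t)=0$. For $\eta>0$ put
\[
b^\eta=b+\eta t^\circ,\qquad t^\eta=t-\frac{Q(t,b^\eta)}{Q(b^\eta)}\,b^\eta .
\]
Then $Q(t^\eta,b^\eta)=0$. Applying \eqref{eq:mink} to $b^\eta$ and $b^\eta+\alpha t^\eta$ for a small $\alpha>0$ gives $Q(t^\eta)\le0$. Letting $\eta\to0$ gives $Q(t)\le0$.

Finally, fix $\hat t$ with $\sum\hat t_iv_i=0$ and $P(\hat t)=1$; if there is none, the cone is $\{0\}$. For $t$ in the cone, the vector $t'=t-P(t)\hat t$ satisfies $P(t')=0$ and $\sum t'_iv_i=0$. It therefore lies in $\mathcal L$, and
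\[
\frac{Q(t)}{P(t)}=P(t)\,Q(\hat t)+2\,Q(\hat t,t')+\frac{Q(t')}{P(t)}.
\]
Since $t'$ is linear in $t$ and $Q$ is negative semidefinite on $\mathcal L\cap\{P=0\}$, this is the stated form.
\end{proof}

\begin{theorem}\label{thm:cheeger}
Let $U=\R^2$ and $\nu_c\in\intr\N$.
\begin{enumerate}
\item[(a)] $\Gamma^+(S)$ is the supremum of $\rho(E)$ over convex polygons and points $E\subset S$. If $\nu_0=0$, it is the reciprocal of the anisotropic Cheeger constant $\inf_{E\subset S}|E|^{-1}\oint_{\partial E}\gamma(dy)$.
\item[(b)] Let $S$ and $V$ be polygons. Let the list $v_1,\dots,v_k$ include the vertices of $V$ and the points of $\partial V$ in the counterclockwise edge directions of $S$. Then $\Gamma^+(S)$ is the optimal value of the following convex program, which is second-order cone representable:
\begin{equation}\label{eq:socp}
\begin{aligned}
\max_{y_0,\ t\ge0}\quad&[v_c,y_0]+Q(t)/P(t)\\
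\text{subject to}\quad&\sum_{i=1}^kt_iv_i=0,\qquad y_0+\sum_{i=1}^jt_iv_i\in S,\quad j=1,\dots,k.
\end{aligned}
\end{equation}
\item[(c)] For $0\le\alpha\le1$,
\[
\Gamma^+\big((1-\alpha)S+\alpha S'\big)\ge(1-\alpha)\Gamma^+(S)+\alpha\Gamma^+(S').
\]
Hence $G^+$ is concave, $G^-$ is convex, and the solutions of \eqref{eq:limit} on any fixed time interval form a convex set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\lambda$ be the supremum. By \eqref{eq:free}, $\Gamma^+(S)\ge\lambda$. Points are included in the supremum, so $w_\lambda\ge0$ on $S$. Every loop in $S$ has $\gamma(y')\le1$, and therefore
\[
\oint(\ell-\lambda)\,ds=\Area-\oint w_\lambda\,ds\le\Phi_\lambda .
\]
It suffices to show that $\Phi_\lambda\le0$. By piecewise linear interpolation, it is enough to do so for closed polygonal paths in $S$.

After subdivision at its self-intersections, such a path splits into simple closed polygons and segments traversed once in each direction. The functional $\Phi_\lambda$ is additive over these pieces. It is nonpositive on the doubled segments and on clockwise polygons.

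Compare a counterclockwise simple polygon with the boundary of its convex hull. The hull replaces certain arcs by chords. Each chord, followed by its reversed arc, has signed area $D\ge0$. Choose $\xi$ such that $\xi\cdot v\le\gamma(v)$ for all $v$, with equality in the direction of the chord. By $w_\lambda\ge0$ and \eqref{eq:green},
\[
\int_{\rm chord}w_\lambda\,\gamma(dy)-\int_{\rm arc}w_\lambda\,\gamma(dy)
\le\oint w_\lambda\;\xi\cdot dy=(\xi\cdot v_c)\,D\le D.
\]
The replacement adds $D$ to the area, so it does not decrease $\Phi_\lambda$. On the hull, $\Phi_\lambda\le0$ by the definition of $\lambda$. This proves the formula. If $\nu_0=0$, then $v_c=0$, and \eqref{eq:ratio} is area divided by anisotropic perimeter.

(b) By \eqref{eq:QP} and \eqref{eq:free}, the value of \eqref{eq:socp} is at most $\Gamma^+(S)$. Points are feasible, and a polygon of zero area does no better than its best point. Given a convex polygon $E\subset S$ of positive area, let
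\[
E'=\Big\{y:[y,v_i]\le\max_{y'\in E}\,[y',v_i]\ \text{ for }i=1,\dots,k\Big\}.
\]
Then $E\subset E'\subset S$, and $E'$ is feasible in \eqref{eq:socp}. Choose a contact point of $E$ on each of the $k$ supporting lines. Between consecutive contact points, both boundaries move in directions in the cone generated by $v_i$ and $v_{i+1}$, with indices taken cyclically. On this cone $\gamma(v)=\xi_i\cdot v$ for a supporting functional $\xi_i$ of $V$, because the list contains all vertices of $V$. The two boundary pieces thus take the same time. If $D_i\ge0$ is the area between them, \eqref{eq:green} shows that the numerator of \eqref{eq:ratio} increases by $(1-\xi_i\cdot v_c)D_i\ge0$. Hence $\rho(E')\ge\rho(E)$, and (a) gives the value. Lemma~\ref{lem:concave} gives convexity and the cone representation.

(c) Take convex polygons or points $E\subset S$ and $E'\subset S'$, and describe both with one list $v_1,\dots,v_k$. The convex combination of their parameters $(y_0,t)$ describes $(1-\alpha)E+\alpha E'$. By \eqref{eq:QP} and Lemma~\ref{lem:concave},
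\begin{equation}\label{eq:rhoconc}
\rho\big((1-\alpha)E+\alpha E'\big)\ge(1-\alpha)\rho(E)+\alpha\rho(E').
\end{equation}
Taking suprema proves the inequality. The remaining claims follow from $K_{(1-\alpha)z+\alpha z'}\supset(1-\alpha)K_z+\alpha K_{z'}$ and \eqref{eq:free}.
\end{proof}

\begin{remark}
If $K$ and $\N$ are polytopes, one finite list of directions serves for all slices, and the constraint $y\in K_z$ is linear in $(y,z)$. Under the hypotheses of Theorem~\ref{thm:cheeger}, each threshold in \eqref{eq:thresholds} is then obtained from a single cone program. Its size depends only on the numbers of faces of $K$ and $\N$, and no horizon or sampling period enters. Also, every loop has bounded acceleration. So the capacities for the sets $\Lambda U$ converge, as $\Lambda\to\infty$, to those for $U=\R^2$.
\end{remark}

\section{Case Study: Spacecraft Attitude Control}\label{sec:4}

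\subsection{Wheels on principal axes}

Let $J=\operatorname{diag}(J_1,J_2,J_3)$, with wheels of inertia $J_w$ on the first two axes. Then $e=n$ is the third axis, $\beta=0$ and $v_c=H_0/J_3$. The critical speeds are
\[
\nu_{c,i}=(1-J_i/J_3)\,\nu_{0,i},\qquad i=1,2.
\]
Suppose that wheel $i$ may not reverse and that $J_i\ge J_3$. Then $\nu_c\notin\intr\N$, and the linear model has the correct limit by Theorem~\ref{thm:critical}(a).

\subsubsection{Box window with unrestricted acceleration}

Take $\nu_0=0$, $|\nu_i|\le\bar\nu_i$, $U=\R^2$ and $K=\prod_{i=1}^3[-a_i,a_i]$. With $\Omega_i=J_w\bar\nu_i/J_i$, we claim that $G^\pm=\pm\Gamma$, where
\begin{equation}\label{eq:box}
\Gamma=a_1\Omega_2+a_2\Omega_1-\sqrt{a_1^2\Omega_2^2+a_2^2\Omega_1^2}.
\end{equation}
Rescaling the two axes reduces the claim to $\Omega_1=\Omega_2=1$. By Theorem~\ref{thm:cheeger}(b), only axial and diagonal edges are needed. By \eqref{eq:rhoconc}, we may average over reflections in the axes. This leaves rectangles with half-sides $b_i\le a_i$ whose corners are cut by diagonals with legs $\kappa\le\min(b_1,b_2)$. The area is $4b_1b_2-2\kappa^2$ and the traversal time is $4(b_1+b_2-\kappa)$. Thus
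\[
\text{area}-\Gamma\cdot\text{time}=4(b_1-\Gamma)(b_2-\Gamma)-2(\kappa-\Gamma)^2-2\Gamma^2 .
\]
The number \eqref{eq:box} satisfies $0<\Gamma<\min(a_1,a_2)$ and $4(a_1-\Gamma)(a_2-\Gamma)=2\Gamma^2$. Hence the expression is nonpositive if some $b_i\ge\Gamma$. If both $b_i<\Gamma$, it is at most $2(\Gamma-\kappa)^2-2\Gamma^2\le0$. It vanishes for $b_i=a_i$ and $\kappa=\Gamma$. This proves \eqref{eq:box} and shows that an octagon is optimal.

Without external torque, Theorem~\ref{thm:threshold} gives
\[
T_\varepsilon=\infty\ \text{ for small }\varepsilon\ \text{ if }|d_0|<\Gamma,\qquad\qquad
T_\varepsilon\to\frac{a_3}{|d_0|-\Gamma}\ \text{ if }|d_0|>\Gamma .
\]
The linear model predicts $a_3/|d_0|$ for every $d_0\ne0$. So, however small the window is, linearization can report an inevitable exit when pointing can be held forever.

With external torque, take $d_0=0$ and $\sigma>0$. Every solution of \eqref{eq:limit} has $z(\Gamma/\sigma)\ge-\min\{a_3,\Gamma^2/(2\sigma)\}$, and solutions in the open interval come arbitrarily close to this bound. Afterwards, the least possible rate is $\sigma t-\Gamma\ge0$. Hence $\underline T=\overline T$, and
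\[
T_\varepsilon\to\frac\Gamma\sigma+\sqrt{\frac2\sigma\Big(a_3+\min\Big\{a_3,\frac{\Gamma^2}{2\sigma}\Big\}\Big)},\qquad\qquad
T^{\rm lin}_\varepsilon\to\sqrt{\frac{2a_3}\sigma}.
\]
As the torque weakens, the first limit grows like $\sigma^{-1}$ and the second only like $\sigma^{-1/2}$.

\subsubsection{Circular slice with limited acceleration}

Let $\nu_0=0$, and let $S$, $V$ and $\A$ be discs about $0$ with radii $a$, $\Omega$ and $\alpha$. Along a loop, the average of $|y'|^2$ equals that of $-y\cdot y''$, so it is at most $\min\{\Omega^2,a\alpha\}$. The Cauchy--Schwarz inequality bounds the mean, and uniform motion on $\partial S$ attains the bound. Therefore
\[
\Gamma^\pm(S)=\pm\frac a2\min\{\Omega,\sqrt{a\alpha}\}.
\]

\subsection{The first two-wheel example of Tang et al.}

This example \cite{tang} has $J\approx\operatorname{diag}(430,1210,1300)$ kg\,m$^2$, $J_w=0.043$ kg\,m$^2$, and spin axes $(1,1,1)/\sqrt3$ and $(1,0,0)$. Initially, $\omega=(-5,2,3)\times10^{-4}$ rad/s and $\nu=(50,50)$ rad/s. We read its speed limits as $20\le\nu_i\le80$ rad/s for each wheel, as its text and initial conditions indicate. The window widths range from $0.004$ to $0.04$ rad. The momentum normal to the wheels is about $0.03\,|H_0|$, and stopping a $30$ rad/s excursion of the second wheel takes about $0.01$ rad. These proportions are in line with Assumption~\ref{as:scale}.

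Projecting the initial momentum onto the wheel plane and using \eqref{eq:critical} gives
\[
\nu_0\approx(62.7,\ 37.7)\ \text{rad/s},\qquad \nu_c\approx(0.2,\ 48.5)\ \text{rad/s}.
\]
The first critical speed lies below the lower bound of $20$ rad/s, which was imposed to avoid zero crossings. By Theorem~\ref{thm:critical}(a), the linear and nonlinear limit problems for this spacecraft coincide, whatever the window and the acceleration limits. The zero-crossing rule alone removes any leading-order benefit of coning. This is a statement about the limit and is not an error bound at the particular window size used in \cite{tang}.

\section{Conclusions}\label{sec:5}

Under the high-precision scaling of Assumption~\ref{as:scale}, and for initial rates that can be stopped in the window, the global DCOC optimum of a two-wheel spacecraft is governed by a scalar differential inclusion. Without external torque, this gives sharp momentum thresholds for holding the attitude forever. If the speed limits exclude one explicit critical wheel speed, the linearized model has the same limit problem. Otherwise it can miss an unbounded gain in time-before-exit. With unrestricted wheel acceleration, that gain is determined by a weighted Cheeger problem, which is a finite convex program for polyhedral data.

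The results are asymptotic and concern continuous time. When acceleration is limited and the critical speed is interior to the admissible set, Theorems~\ref{thm:limit} and \ref{thm:threshold} still hold, but we have evaluated the capacities only in the circular case.

\end{document}
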